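\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Un}{\mathbb U_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\pen}{\operatorname{pen}}
\allowdisplaybreaks

\title{Min--Max Deletion for Cox Regression with Internally Validated Failure Indicators\\[0.5em]
\large Efficient Estimation When the Product-Rate Condition Fails on an Unknown Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When failure indicators are adjudicated only in a validation sample, cross-fitted augmented Cox regression gives root-$n$ inference if the errors of two nuisance fits have product $o_p(n^{-1/2})$. We show that this condition is needed only outside an unknown exceptional set of times and covariate values. Inside the set, both fits may be arbitrarily wrong. Cover the set by polytopes with boundedly many faces and masses $u_j\ge(\log n)^2/n$, whose total is below a chosen trimming level. Put $H=\sum_j\{u_j\log(e/u_j)\}^{1/2}$, and let $r$ be the error product outside the cover. We construct an estimator with error $O_p\{(1+H)/\sqrt n+r\}$ that uses neither the cover, nor $H$, nor $r$. With consistent fits and a vanishing trimming level, it is semiparametrically efficient when $H+\sqrt n\,r\to0$. This can hold when both fits converge only logarithmically. No smoothness is assumed. A matching lower bound shows that the rate and the threshold for root-$n$ Wald inference are sharp, including the logarithm in $H$. Under the usual product-rate condition, the asymptotic variance is never larger than that of the augmented Cox estimator and can be smaller by an arbitrarily large factor.
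\end{abstract}

\section{Introduction}

Cohorts assembled from health records often have reliable follow-up times and covariates but unreliable event labels. Investigators then adjudicate a subset of the records. An augmented analysis combines the adjudicated labels with two fitted functions: the probability that a record is a true event, called the bridge, and the probability that it was selected for validation.

Hait (2026) studied the cross-fitted version of this analysis, named orthogonal validation-augmented Cox (OVAC) regression. The main result of that paper, its Theorem 2, gives asymptotic linearity when both fits are consistent and
\begin{equation}\label{prod}
\|\widehat p-p_0\|_2\,\|\widehat\pi-\pi_0\|_2=o_p(n^{-1/2}).
\end{equation}
Condition \eqref{prod} is global. It fails as soon as both fits are wrong by a fixed amount on a set of mass $n^{-1/2}$. Such sets can arise near the edge of the covariate support, or near a threshold at which coding and review practices both change. The analyst need not know where they lie.

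The Cox model offers a remedy, because the same coefficient governs every part of the time--covariate space. We use this redundancy to remove the influence of a badly fitted set, and we determine how large and fragmented that set can be.

\subsection{Prior work on missing indicators and product rates}

Gijbels, Lin and Ying (2007) and Liu and Wang (2010) developed Cox estimators for missing failure indicators. The latter used the pseudo-event that we use. Information bounds for incomplete Cox data follow from Robins, Rotnitzky and Zhao (1994) and Nan, Emond and Wellner (2004); see Lu and Tsiatis (2005) for missing causes of failure. Sasieni (1993) studied weighted and robust Cox scores with complete data.

When only global $L_2$ bounds on the fits are available, the product rate is minimax for treatment-effect and related functionals (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Known improvements add information about the nuisance functions or the learners. Higher-order influence functions use smoothness (Robins et al., 2008). Doubly robust inference uses one fit with error $o_p(n^{-1/4})$, together with conditions on auxiliary regressions (Bonvini et al., 2024; van der Laan, Luedtke and Carone, 2024). Recent work on partially linear models separates the approximation and stochastic errors of the learners (Gu et al., 2026; Hu and Simchi-Levi, 2026). Intervals can also be widened by an assumed bias budget (Chernozhukov and Shi, 2026). These results do not give root-$n$ inference when both fits are poor on the same unknown set and the nuisance functions are arbitrary there.

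\subsection{Contribution and novelty boundary}

We improve the bounded-covariate version of Hait's theorem in three ways.

First, Theorem 1 replaces the global error product by its best trade-off against the size of an exceptional set. This yields root-$n$ estimation in cases where OVAC is inconsistent.

Second, Theorem 2 gives efficient inference under a condition strictly weaker than \eqref{prod}. The conclusion is also stronger. Proposition 1 shows that OVAC does not generally attain the information bound, contrary to Theorems 3 and 4 of Hait (2026).

Third, Theorem 3 shows that the dependence on the exceptional set cannot be improved.

The information bound is a specialization of the missing-data theory cited above, and we do not claim it as new. Several other ingredients have precedents. Using redundant restrictions to tolerate unknown invalid ones is familiar from instrumental variables (Kang et al., 2016). Stability under deletion is the resilience principle of Steinhardt, Charikar and Valiant (2018). Scale-dependent penalties come from multiscale testing (D\"umbgen and Spokoiny, 2001). Our lower bound combines random-sign nuisance mixtures (Robins et al., 2009) with a second-moment argument for thin strips, objects studied in geometric detection by Arias-Castro, Donoho and Huo (2005). To our knowledge, the localized product-rate condition, the estimator attaining it, and its sharpness are new.

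Sections 2--4 give the model, the estimator and its identifying equation. Sections 5--7 state the upper bound, the efficiency result and the lower bound. Section 8 discusses scope, and Appendix A contains the proofs.

\section{Statistical framework}

\subsection{Survival process and internal validation}

Let $U$ be the follow-up time, $\Delta$ the true failure indicator, and $X\in\mathbb R^d$ the covariates. Let $W$ collect the error-prone label and any auxiliary variables. Put $V=(U,X,W)$ and $Y(t)=1\{U\ge t\}$. With $R$ the validation indicator, we observe independent copies of $O=(V,R,R\Delta)$. Write
\[
p_0(V)=\Pr(\Delta=1\mid V),\qquad \pi_0(V)=\Pr(R=1\mid V).
\]
For fixed constants $\varepsilon\in(0,1/2)$ and $M$, we assume the following throughout.
\begin{itemize}
\item[(A1)] $0\le U\le\tau$, $\Pr(U=\tau)\ge\varepsilon$, $|X|\le M$ and $|\beta_0|\le M$.
\item[(A2)] For a continuous cumulative hazard $\Lambda_0$ and all bounded measurable $f$,
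\begin{equation}\label{cox}
\nu(f):=\E\{\Delta f(U,X)\}=\E\int_0^U f(t,X)e^{\beta_0^\top X}\,d\Lambda_0(t).
\end{equation}
\item[(A3)] $R\perp\Delta\mid V$ and $\pi_0\ge\varepsilon$.
\end{itemize}
Equation \eqref{cox} is the restriction on $(U,X,\Delta)$ imposed by the Cox model with conditionally independent censoring. Conversely, every such law is generated by conditionally independent failure and censoring times having its two cause-specific hazards.

\subsection{Exceptional sets}

Fix a countable Vapnik--Chervonenkis (VC) class $\mathcal Q$ of Borel sets of points $(t,x)$. We call its members \emph{pieces}. The leading example consists of the intersections of a fixed number of open half-spaces with rational coefficients. A \emph{region} is a finite, possibly empty, list $A=(Q_1,\ldots,Q_k)$ of pieces. The same symbol denotes their union, and $A\cup B$ denotes the concatenated list.

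A Cox score pairs one subject's time with other subjects' covariates. For two independent subjects, we therefore measure sets by
\[
\mu(A)=\tfrac12\Pr\{(U_1,X_1)\in A\}+\tfrac12\Pr\{(U_1,X_2)\in A\}.
\]
Put $\ell_n=(\log n)^2/n$ and $m(Q)=\mu(Q)+\ell_n$. The \emph{mass} and \emph{content} of a region are
\begin{equation}\label{content}
m(A)=\sum_j m(Q_j),\qquad H(A)=\sum_j\omega\{m(Q_j)\},\qquad \omega(u)=\sqrt{u\log(e/u)}.
\end{equation}
Only regions of mass at most one will occur. A region with boundedly many pieces has vanishing content whenever it has vanishing mass. For $k$ pieces of mass $u$, the content vanishes exactly when $k^2u\log(e/u)\to0$.

\section{Min--max deletion estimation}

\subsection{The pairwise pseudo-event score}

Split $n$ records into folds of sizes $n_s$. Let $\widehat p_s\in[0,1]$ and $\widehat\pi_s\in[\varepsilon/2,1]$ be trained without fold $s$. For a record in that fold, the ideal and fitted pseudo-events are
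\[
D=p_0+\frac R{\pi_0}(\Delta-p_0),\qquad
\widetilde D=\widehat p_s+\frac R{\widehat\pi_s}(\Delta-\widehat p_s).
\]
With the fits held fixed, define the error product outside $A$ by
\begin{equation}\label{r}
r(A)=\max_s\E\bigl[1\{(U,X)\notin A\}\,|\widehat p_s-p_0|\,|\widehat\pi_s-\pi_0|\bigr].
\end{equation}
By Cauchy--Schwarz, \eqref{prod} implies $r(\varnothing)=o_p(n^{-1/2})$.

Choose functions $w(t,x)\in[\varepsilon,1]$ and $q(t)\in[\varepsilon^2e^{-M^2},e^{M^2}]$ independently of the $n$ records. Define
\begin{align*}
\Gamma(t,x_1,x_2)&=w(t,x_1)w(t,x_2)/q(t),\\
\kappa_A(t,x_1,x_2)&=1\{(t,x_1)\notin A,\ (t,x_2)\notin A\},\\
\psi_\beta(O_i,O_j)&=\widetilde D_i\,Y_j(U_i)\,e^{\beta^\top X_j}\,\Gamma(U_i,X_i,X_j)\,(X_i-X_j).
\end{align*}
Inside a kernel, $\kappa_A$ is evaluated at $(U_i,X_i,X_j)$. Let $\Un$ average over ordered pairs of distinct records within each fold, and then over folds with weights $n_s/n$. The score after deleting $A$ is
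\[
\Psi_n(A,\beta)=\Un(\psi_\beta\kappa_A).
\]
It omits both the events and the time at risk that fall in $A$. Let $\widehat\beta(A)$ be the lexicographically first minimizer of $|\Psi_n(A,\beta)|$ over $\Theta=\{|\beta|\le M+1\}$.

\subsection{Combining the deletion estimators}

Define $\widehat m$ and $\widehat H$ as in \eqref{content}, replacing the probabilities in $\mu$ by their $\Un$ averages. Given a trimming level $\alpha$ and a multiplier $\lambda$, put
\[
\mathcal A=\{A:\widehat m(A)\le\alpha\},\qquad \pen(A)=\lambda\widehat H(A)/\sqrt n.
\]
Our estimator has coordinates
\begin{equation}\label{minmax}
\widehat\beta_j=\min_{A\in\mathcal A}\max_{B\in\mathcal A}
\bigl\{\widehat\beta_j(A\cup B)+\pen(A)-\pen(B)\bigr\}.
\end{equation}
The expression in braces takes finitely many values. Either optimizer can delete the exceptional set at the price of its penalty. Neither can then gain more from sampling noise than it pays for its own deletion.

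\subsection{Algorithm 1: estimated weights}

\begin{enumerate}
\item Reserve $n_0$ pilot records, with $n_0\to\infty$ and $n_0=o(n)$, where $n$ counts the remaining records. Cross-fit the pseudo-events separately in the two samples.
\item Partition $[0,\tau]\times[-M,M]^d$ by a regular dyadic grid with $N$ cells, where $N\to\infty$ and $N^2/n_0\to0$. On each cell let $w$ be the pilot ratio $\sum\widetilde D_i/\sum\widetilde D_i^2$, truncated to $[\varepsilon,1]$, with $0/0=1$.
\item Let $\check\beta$ be $\widehat\beta(\varnothing)$ computed on the pilot with $w=q=1$. Let $q(t)$ be the pilot average of $Y(t)w(t,X)e^{\check\beta^\top X}$, using $w$ from step 2, truncated to the range allowed above.
\item Compute \eqref{minmax} on the remaining records.
\end{enumerate}

\section{Identification after deletion}

Define a finite measure, symmetric in $x_1$ and $x_2$, by
\[
\Pi(f)=\int_0^\tau\E\{Y_1(t)Y_2(t)e^{\beta_0^\top(X_1+X_2)}f(t,X_1,X_2)\}\,d\Lambda_0(t).
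\]
The unweighted and weighted information left after deleting $A$ are
\[
I(A)=\tfrac12\Pi\{\kappa_A(x_1-x_2)^{\otimes2}\},\qquad
J(A)=\tfrac12\Pi\{\Gamma\kappa_A(x_1-x_2)^{\otimes2}\}.
\]
Let $\psi^0_\beta$ be $\psi_\beta$ with $D$ in place of $\widetilde D$, and put $\Psi(A,\beta)=\E(\psi^0_\beta\kappa_A)$. Unless stated otherwise, positive constants $c,C$ depend only on $\varepsilon$, $M$, $d$ and the VC dimension.

\medskip\noindent\textbf{Lemma 1 (Identification and local drift).}
For every Borel set $A$ and $\beta\in\Theta$,
\[
\Psi(A,\beta_0)=0,\qquad -\nabla\Psi(A,\beta_0)=J(A)\succeq cI(A),\qquad
|\Psi(A,\beta)|\ge c\lambda_{\min}\{I(A)\}|\beta-\beta_0|.
\]
Replacing $D$ by $\widetilde D$, with the fits held fixed, changes $\Psi$ and $\nabla\Psi$ by at most $Cr(A)$. Moreover, $\|I(A)-I(\varnothing)\|+\|J(A)-J(\varnothing)\|\le C\mu(A)$.

\medskip
To describe the first-order term, put $J=J(\varnothing)$ and
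\begin{gather*}
h(t,x)=\E\{Y(t)e^{\beta_0^\top X}\Gamma(t,x,X)(x-X)\},\\
\xi_h=Dh(U,X)-\int_0^Uh(t,X)e^{\beta_0^\top X}d\Lambda_0(t),\qquad \phi_\Gamma=J^{-1}\xi_h.
\end{gather*}
The variance inflation due to incomplete validation is
\[
\rho(t,x)=\frac{\E(D^2\mid U=t,X=x)}{\E(D\mid U=t,X=x)},\qquad 0/0=1.
\]

\noindent\textbf{Lemma 2 (Projection and variance).}
We have $\Un\psi^0_{\beta_0}=\Pn\xi_h+O_p(n^{-1})$, where $\Pn$ is the sample average. Also $J=\nu(hx^\top)$ and $1\le\rho\le1/\varepsilon$. For every bounded function $g$ in place of $h$,
\begin{equation}\label{var}
\E\xi_g=0,\qquad \E\xi_g^{\otimes2}=\E\{D^2g(U,X)^{\otimes2}\}=\nu(\rho g^{\otimes2}).
\end{equation}

\section{Large-sample theory}

\subsection{Regularity conditions}

\begin{itemize}
\item[(A4)] Each fold contains at least a fraction $\varepsilon$ of its sample.
\item[(A5)] $\lambda_{\min}\{I(A)\}\ge\varepsilon$ for every Borel set $A$ with $\mu(A)\le(2+\varepsilon)\alpha$.
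\end{itemize}
The integrand of $I(\varnothing)$ is that of the usual Cox information $I_0$ multiplied by $\E\{Y(t)e^{\beta_0^\top X}\}$, which is bounded above and away from zero. By Lemma 1, nonsingularity of $I_0$ therefore implies (A5) for small $\alpha$ and a suitable $\varepsilon$. In particular, (A5) adds nothing to Hait's assumptions when $\alpha\to0$.

Let $e_n\le1$ be the largest $L_2$ error of any nuisance fit, including the pilot fits. The law of the data, $\alpha$ and $\lambda$ may vary with $n$.

\subsection{The oracle expansion}

\noindent\textbf{Theorem 1 (Expansion with an unknown exceptional set).}
Assume (A1)--(A5). There is a constant $\lambda_0$, with the same dependence as $C$, such that the following holds for $\lambda\ge\lambda_0$. With probability tending to one, simultaneously for all regions $S$ with $m(S)\le(1-\varepsilon)\alpha$,
\begin{equation}\label{oracle}
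\sqrt n\,\bigl|\widehat\beta-\beta_0-\Pn\phi_\Gamma\bigr|
\le C\bigl\{\lambda H(S)+\sqrt n\,r(S)\bigr\}+Z_n.
\end{equation}
Here $Z_n=(\alpha+e_n)O_p(1)+o_p(1)$ does not depend on $S$.

\medskip
The theorem assumes no convergence of the fits. Since it is simultaneous, $S$ may depend on the data. Because $\Pn\phi_\Gamma=O_p(n^{-1/2})$, it has the following immediate consequence.

\medskip\noindent\textbf{Corollary 1 (Rate of convergence).}
For fixed $\lambda\ge\lambda_0$,
\[
|\widehat\beta-\beta_0|=O_p\left[\inf_{m(S)\le(1-\varepsilon)\alpha}\left\{\frac{1+H(S)}{\sqrt n}+r(S)\right\}\right].
\]

For comparison, suppose the fits are exact outside one box of probability and mass of order $u_n\gg n^{-1/2}$. On the box, let both exceed the truth by a positive constant. Let $\bar X(t)$ be the usual Cox risk-set mean, and choose the box so that one coordinate of $x-\bar X(t)$ is bounded below by a positive constant. By the drift identity (Hait, 2026, Proposition 1), the OVAC score at $\beta_0$ has order $u_n$. The score is Lipschitz in $\beta$, so the error of its root is at least of that order. Our estimator remains root-$n$ consistent if the box is within the trimming level. This includes a fixed box, for which both fits and OVAC are inconsistent.

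\section{Semiparametric efficiency and variance estimation}

\subsection{The information bound}

Put $w_*=1/\rho$ and define
\begin{gather*}
q_*(t)=\E\{Y(t)w_*(t,X)e^{\beta_0^\top X}\},\qquad
\widetilde x(t)=\E\{Y(t)w_*(t,X)e^{\beta_0^\top X}X\}/q_*(t),\\
h_*=w_*(x-\widetilde x),\qquad I_*=\nu\{w_*(x-\widetilde x)^{\otimes2}\},\qquad \phi_*=I_*^{-1}\xi_{h_*}.
\end{gather*}

\noindent\textbf{Proposition 1 (Efficient influence function).}
In the Cox model with unrestricted censoring and auxiliary distributions and validation at random, the efficient influence function is $\phi_*$, with covariance $I_*^{-1}$. The covariance of the OVAC influence function $I_0^{-1}\xi_{x-\bar X}$ exceeds it by
\begin{equation}\label{gap}
\nu\bigl[\rho\{I_0^{-1}(x-\bar X)-I_*^{-1}h_*\}^{\otimes2}\bigr].
\end{equation}

For example, let $X$ be uniform on $\{\pm1,\pm2\}$ and independent of $(U,\Delta,W)$. Let $W$ be uninformative, and let the failure and censoring hazards be equal before $\tau$. If $\pi_0$ depends only on $|X|$, then $\rho=(1+1/\pi_0)/2$ before $\tau$. The ratio of the OVAC variance to the bound is
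\[
\E(X^2\rho)\,\E(X^2/\rho)\big/(\E X^2)^2 .
\]
It is about $1.31$ when $\pi_0=0.5$ for $|X|=1$ and $\pi_0=0.1$ for $|X|=2$. It diverges as the latter probability tends to zero. The discrepancy with Hait (2026) arises in Lemma 4 of that paper. Its proof produces a gradient but does not show that the gradient lies in the tangent space.

\subsection{Efficient inference}

Let $\widehat J=-\nabla\Psi_n(\varnothing,\widehat\beta)$. Let $\widehat g_i$ average $\psi_{\widehat\beta}(O_i,O_j)$ over the other records $j$ in the fold of $i$. In view of \eqref{var}, we use
\[
\widehat\Sigma=\widehat J^{-1}(\Pn\widehat g^{\otimes2})\widehat J^{-\top}.
\]

\noindent\textbf{Theorem 2 (Efficiency under a localized product rate).}
Assume (A1)--(A5) and $e_n=o_p(1)$. Use Algorithm 1 with $\alpha\to0$ and fixed $\lambda\ge\lambda_0$. Suppose there are possibly random regions $S_n$ such that
\begin{equation}\label{local}
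\Pr\{m(S_n)\le\alpha/2\}\to1,\qquad H(S_n)=o_p(1),\qquad r(S_n)=o_p(n^{-1/2}).
\end{equation}
Then $\widehat\Sigma^{-1/2}\sqrt n(\widehat\beta-\beta_0)\Rightarrow N(0,\mathrm{Id})$, and $\|\widehat\Sigma\|\le C$ with probability tending to one. If the law of the data is fixed, then also
\[
\sqrt n(\widehat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\phi_*(O_i)+o_p(1),\qquad \widehat\Sigma\to_pI_*^{-1}.
\]
Hence $\widehat\beta$ is regular and semiparametrically efficient.

\medskip
Hait's condition \eqref{prod} implies \eqref{local} with $S_n=\varnothing$. The trimming level may vanish arbitrarily slowly. In the box example, take $u_n=1/\log n$ and $\alpha=u_n^{1/2}$. Both fits then have $L_2$ error of order $(\log n)^{-1/2}$, and OVAC converges no faster than $1/\log n$. Our estimator is efficient.

\section{Sharpness of the exceptional-set condition}

We use the structure-agnostic formulation of Balakrishnan et al.\ (2023). The supplied fits are the fixed functions $p_0,\pi_0$ of a reference law $P_0$, while the true law ranges around $P_0$. The errors $r(\cdot)$ and $e_n$ compare these fits with the nuisance functions of the true law. Estimators may use the data in any way.

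Rescale time so that $\tau=1$, and let $\mathcal Q$ contain all intersections of three rational open half-spaces. Suppose that $P_0$ satisfies the model conditions with slack in the bounds on $\beta_0$, $\pi_0$ and $I(A)$, and that:
\begin{itemize}
\item[(B1)] $p_0$ and $\pi_0$ are bounded away from zero and one on $\{U<\tau\}$;
\item[(B2)] on $\{t<\tau\}$, the $(t,x^{(1)})$ marginal of $\mu$ has a bounded Lebesgue density;
\item[(B3)] some function $\zeta$ of $V$ is uniform on $[0,1]$ and independent of $(U,X)$.
\end{itemize}
Here $x^{(1)}$ is the first covariate. Condition (B3) holds if one auxiliary variable has a continuous conditional distribution given $(U,X)$. In this section constants may depend on $P_0$ and on the stated exponents.

\medskip\noindent\textbf{Theorem 3 (Indistinguishable coefficients).}
Let $u=n^{-\gamma}$ and $1\le k\le n^{\gamma'}$, where $0\le\gamma'<\gamma<1$. For a small constant $c_1>0$, put
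\[
\delta=c_1k\,\omega(u)/\sqrt n .
\]
For large $n$ there are a law $P_1$ and a prior on laws with the following properties.
\begin{enumerate}
\item All these laws satisfy (A1)--(A3) and (A5), and $e_n\to0$ uniformly over them.
\item Under $P_1$, the first Cox coefficient is $\beta_{0,1}+\delta$ and $r(\varnothing)=0$.
\item Every law in the prior has coefficient $\beta_0$. It has $r(S)=0$ for a region $S$ of $k$ pieces, each of mass at most $Cu$.
\item The total variation distance between the distributions of the observed sample under $P_1$ and under the prior mixture tends to zero.
\end{enumerate}
For any $r_n\to0$, the same holds with $\delta=c_1r_n$ if the condition on $S$ in item 3 is replaced by $r(\varnothing)\le r_n$.

\medskip\noindent\textbf{Corollary 2 (Minimax rate and inference threshold).}
Let $r_n\to0$, let $H_n\le n^{1/2-\chi}$ for some $\chi\in(0,1/2)$, and let $1/\log n\le\alpha\to0$. Let $\mathcal M_n$ consist of the laws satisfying (A1)--(A3) and (A5) that admit a region $S$ with $m(S)\le\alpha/2$, $H(S)\le H_n$ and $r(S)\le r_n$.
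\begin{enumerate}
\item The minimax rate in probability over $\mathcal M_n$ is $(1+H_n)/\sqrt n+r_n$. The estimator \eqref{minmax} attains it without using $H_n$ or $r_n$.
\item Say that root-$n$ Wald inference is possible if some estimator $T_n$ and some uniformly bounded statistic $\widehat\sigma>0$ satisfy $\sqrt n\{T_n-\beta_1(P_n)\}/\widehat\sigma\Rightarrow N(0,1)$ along every sequence $P_n\in\mathcal M_n$ with $e_n\to0$. Such inference is possible if and only if $H_n+\sqrt n\,r_n\to0$.
\end{enumerate}

Take $H_n=1$ in the construction. For any gauge $\omega'(u)=o\{\omega(u)\}$ as $u\to0$, the resulting regions have vanishing $\omega'$-content. Thus no estimator satisfies the first conclusion of Theorem 2 with $\omega'$ in place of $\omega$. In particular, the logarithm cannot be dropped.

\section{Discussion}

Double robustness protects against the failure of one nuisance fit. The proportional hazards restriction also protects against the failure of both fits on the same set, provided that the set has small content. Small mass is not enough. Theorem 3 shows that many thin pieces can jointly imitate a change in the coefficient.

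The results have several limits. Covariates are bounded, and the exceptional set must be covered in $(U,X)$, since the Cox model does not restrict the auxiliary variables. For a fixed trimming level we prove a rate but not asymptotic normality. The lower bound concerns supplied fits without further structure, so smoothness or knowledge of the learner could still help.

Our contribution is statistical, and we do not give a polynomial-time algorithm for \eqref{minmax}. If regions are restricted to a fixed number of pieces, only polynomially many deletion fits occur, and the same proof covers exceptional regions with that many pieces. We have not calibrated $\lambda_0$ numerically. A slowly diverging $\lambda$ avoids it, at the cost of requiring $\lambda H(S_n)\to_p0$.

\appendix
\section{Full mathematical proofs}

For the upper bounds we condition on the pilot, so that $\Gamma$ is deterministic and $c\le\Gamma\le C$. All estimates are uniform in such $\Gamma$. Taking $f=1$ in \eqref{cox} gives $\Lambda_0(\tau)\le C$. The kernels and their first two $\beta$-derivatives are bounded by $C$ on $\Theta$.

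For a kernel $f$ involving the fits, $\bar\E f$ is the fold-weighted average of its means with the fits held fixed. We write $\Gn f=\sqrt n(\Un f-\bar\E f)$. Given its training data, each fold contributes an ordinary U-statistic. Moment bounds are applied conditionally in each fold and then summed, so independence between folds is not needed.

\subsection{Proofs of Lemmas 1 and 2}

\begin{proof}[Proof of Lemma 1]
By (A3), with the fits held fixed,
\[
\E(D\mid V)=p_0,\qquad \E(\widetilde D-D\mid V)=(1-\pi_0/\widehat\pi_s)(\widehat p_s-p_0).
\]
The factor multiplying $\widetilde D_1$ in $\psi_\beta\kappa_A$, or in its derivative, is a bounded function of $(V_1,V_2)$. It vanishes when $(U_1,X_1)\in A$. This proves the drift bound.

Applying \eqref{cox} to subject 1 gives
\begin{equation}\label{pair}
\E\{\Delta_1Y_2(U_1)e^{\beta_0^\top X_2}f(U_1,X_1,X_2)\}=\Pi(f),
\end{equation}
and the same holds with $D_1$ in place of $\Delta_1$. Put $b=\beta-\beta_0$. By symmetry,
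\[
\Psi(A,\beta)=\Pi\{\Gamma\kappa_Ae^{b^\top x_2}(x_1-x_2)\}
=-\tfrac12\Pi\{\Gamma\kappa_A(e^{b^\top x_1}-e^{b^\top x_2})(x_1-x_2)\}.
\]
This gives the value and derivative at $b=0$. The mean value theorem gives $-b^\top\Psi(A,\beta)\ge c\,b^\top I(A)b$, which yields the lower bound on $|\Psi|$. Finally, \eqref{pair} gives $\Pi(1-\kappa_A)\le C\mu(A)$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma 2]
The kernel $\psi^0_{\beta_0}$ is bounded and has mean zero. Its conditional mean given $O_1$ is $D_1h(U_1,X_1)$. By \eqref{cox} and the symmetry of $\Gamma$, its conditional mean given $O_2$ is $-\int_0^{U_2}h(t,X_2)e^{\beta_0^\top X_2}d\Lambda_0(t)$. The degenerate part of the Hoeffding decomposition has second moment $O(n^{-2})$, which proves the expansion. By symmetry, $\nu(hx^\top)=\Pi\{\Gamma(x_1-x_2)x_1^\top\}=J$. The bounds on $\rho$ follow from
\[
\E(D^2\mid V)=p_0\{p_0+(1-p_0)/\pi_0\}.
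\]

Equation \eqref{cox} gives $\E\xi_g=0$. For scalar $g$, let $G(t,x)=\int_0^tg(s,x)e^{\beta_0^\top x}d\Lambda_0(s)$. Continuity of $\Lambda_0$ gives $G(U,X)^2=2\int_0^UGg\,e^{\beta_0^\top X}d\Lambda_0$. By \eqref{cox}, $\E G^2=2\E(DgG)$. Hence $\E(Dg-G)^2=\E(D^2g^2)=\nu(\rho g^2)$. Polarization gives the vector case.
\end{proof}

\subsection{Auxiliary lemmas for Theorem 1}

We use the following standard inequality. Let $\mathcal F$ be a countable class bounded by one, with second moments at most $\sigma^2\le1$. Suppose its $L_2$ covering numbers at radius $\eta\in(0,1]$ are at most $(a/\eta)^v$ under every probability measure, where $a\ge e$ and $v\ge1$. For $z\ge0$ put $y=v\log(a/\sigma)+z$. Then the supremum of the empirical process of $n$ independent observations is at most $C(\sigma\sqrt y+y/\sqrt n)$ with probability at least $1-e^{-z}$. This combines Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) with Talagrand's inequality in the form of Bousquet (2002). Integrating the tail gives
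\begin{equation}\label{max}
\E\Bigl\{\sup_{f\in\mathcal F}|\Gn f|-C\bigl(\sigma\sqrt y+y/\sqrt n\bigr)\Bigr\}_+
\le C(\sigma+n^{-1/2})e^{-z}
\end{equation}
for ordinary empirical processes.

Inequality \eqref{max} also holds for our pair averages. A U-statistic is an average, over permutations, of means of $\lfloor n_s/2\rfloor$ independent pairs (Hoeffding, 1963). The function inside the expectation is convex, so Jensen's inequality applies.

\medskip\noindent\textbf{Lemma A.1.} $\sup_{Q\in\mathcal Q}|\widehat m(Q)/m(Q)-1|=o_p(1)$.

\begin{proof}
Consider the pieces with $2^{-l}<m(Q)\le2^{1-l}$. Only $l\ge0$ with $2^{-l}\ge\ell_n/2$ occur. The kernels defining $\widehat m(Q)$ have polynomial covering numbers and second moments at most $2^{1-l}$. By \eqref{max}, the expected largest relative error in this group is at most $C\{(l+1)2^l/n\}^{1/2}$. The sum over $l$ is $O\{(\log n)^{-1/2}\}$.
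\end{proof}

\noindent\textbf{Lemma A.2.} Let $f$ be a kernel bounded by $C$, possibly involving the fits, and let $a\le1$. There is a variable $Z\ge0$ with $\E Z\le Ca$ such that
\[
|\Gn\{f(1-\kappa_A)\}|\le CH(A)+Z\qquad\text{for all regions $A$ with }m(A)\le a.
\]

\begin{proof}
Let $L$ be the first integer with $2^{-L}<\ell_n$. For $1\le l\le L$ and $1\le k\le2^l$, let $\mathcal F_{l,k}$ consist of the kernels $f(\kappa_{A'}-\kappa_{A''})$. Here $A'\subset A''$ range over unions of at most $k$ pieces with $\mu(A''\setminus A')\le2k2^{-l}$.

These kernels have second moments at most $Ck2^{-l}$. Each $\kappa$ is a product of at most $k$ functions $\kappa_Q$. Approximating each factor to accuracy $\eta/(Ck)$ bounds the covering number by $(Ck/\eta)^{Ck}$. After rescaling by a constant, apply \eqref{max} with $\sigma^2=k2^{-l}$ and $z=kl$. Then $y\le Ckl$. Since $l/n\le C2^{-l}$ for $l\le L$, we obtain
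\[
\sup_{g\in\mathcal F_{l,k}}|\Gn g|\le Ck\,\omega(2^{-l})+Z_{l,k},\qquad Z_{l,k}\ge0,\quad\E Z_{l,k}\le Ce^{-kl}.
\]
Let $Z$ be the sum of the $Z_{l,k}$ over all $k$ and all $l$ with $2^{-l}<a$. Then $\E Z\le Ca$.

Given $A$, let $A_l$ be the union of its pieces with $m(Q)>2^{-l}$, and let $k_l$ be their number. Then $A_0=\varnothing$, $A_L=A$ and $\mu(A_l\setminus A_{l-1})\le2k_l2^{-l}$. If $k_l\ge1$, then $k_l2^{-l}<a$. Thus every nonzero term of
\[
f(1-\kappa_A)=\sum_{l=1}^Lf(\kappa_{A_{l-1}}-\kappa_{A_l})
\]
lies in a class $\mathcal F_{l,k_l}$ counted in $Z$. It remains to note that
\[
\sum_lk_l\,\omega(2^{-l})\le\sum_j\ \sum_{l:\,2^{-l}<m(Q_j)}\omega(2^{-l})\le CH(A).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Let $\mathcal R$ be the set of regions with $m(A)\le(2+\varepsilon)\alpha$. This bound is below one by (A5).

\emph{Step 1: uniform approximation.}
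Every piece has mass at least $\ell_n$. Hence $H(A)\le\omega(\ell_n)/\ell_n\le C(n/\log n)^{1/2}$ on $\mathcal R$. For fixed $\beta$, let $f$ be a coordinate of $\psi_\beta$ or $\nabla\psi_\beta$. Lemma A.2 and $\Gn f=O_p(1)$ give $\sup_{A\in\mathcal R}|(\Un-\bar\E)(f\kappa_A)|=o_p(1)$. The kernels are uniformly Lipschitz in $\beta$, so this is uniform on $\Theta$. By Lemma 1 there is $\eta_n=o_p(1)$ such that, for all $A\in\mathcal R$ and $\beta\in\Theta$,
\begin{equation}\label{unif}
|\Psi_n(A,\beta)-\Psi(A,\beta)|+\|\nabla\Psi_n(A,\beta)-\nabla\Psi(A,\beta)\|\le Cr(A)+\eta_n.
\end{equation}

\emph{Step 2: the score at $\beta_0$.}
Suppressing the subscript $\beta_0$,
\[
\sqrt n\,\Psi_n(A,\beta_0)=\sqrt n\,\bar\E(\psi\kappa_A)-\Gn\{\psi(1-\kappa_A)\}+\Gn(\psi-\psi^0)+\sqrt n\,\Un\psi^0.
\]
Lemma 1 bounds the first term, and Lemma A.2 bounds the second. The third is $e_nO_p(1)$ by conditional Chebyshev, because $|\widetilde D-D|\le C(|\widehat p_s-p_0|+|\widehat\pi_s-\pi_0|)$. Lemma 2 expands the fourth. Thus, for all $A\in\mathcal R$,
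\begin{equation}\label{score}
\sqrt n\,|\Psi_n(A,\beta_0)-\Pn\xi_h|\le C\{H(A)+\sqrt n\,r(A)\}+(\alpha+e_n)O_p(1)+o_p(1),
\end{equation}
where the last two terms do not depend on $A$.

\emph{Step 3: the deletion estimators.}
Choose a small constant $c_0$ and work on the event $\eta_n\le c_0$. Let $A\in\mathcal R$ have $r(A)\le c_0$. By minimality, $|\Psi_n\{A,\widehat\beta(A)\}|\le|\Psi_n(A,\beta_0)|$. Lemma 1, (A5) and \eqref{unif} then give
\begin{equation}\label{cons}
|\widehat\beta(A)-\beta_0|\le C\{r(A)+\eta_n\}.
\end{equation}
For small $c_0$, the minimizer is interior to $\Theta$. On the segment joining it to $\beta_0$, the matrix $-\nabla\Psi_n$ is within $C\{r(A)+\eta_n\}$ of $J(A)$ and is therefore nonsingular. The first-order condition for minimizing $|\Psi_n|^2$ forces $\Psi_n\{A,\widehat\beta(A)\}=0$.

Let $\bar J_A$ be the average of $-\nabla\Psi_n$ along the segment. Then $\|\bar J_A^{-1}\|\le C$. Since $r(A)\le e_n$, we also have $\|\bar J_A-J\|\le C(\alpha+e_n+\eta_n)$. Put $T=\beta_0+\Pn\phi_\Gamma$. We have
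\[
\widehat\beta(A)-T=\bar J_A^{-1}\{\Psi_n(A,\beta_0)-\Pn\xi_h\}+(\bar J_A^{-1}-J^{-1})\Pn\xi_h.
\]
By \eqref{score}, there are a constant $C_1$ and a variable $Z_n$ of the stated order such that
\begin{equation}\label{del}
\sqrt n\,|\widehat\beta(A)-T|\le C_1\{H(A)+\sqrt n\,r(A)\}+Z_n
\end{equation}
for all such $A$.

\emph{Step 4: the min--max.}
By Lemma A.1, the following three statements hold with probability tending to one. Every $S$ in the theorem belongs to $\mathcal A$. Every concatenation of two members of $\mathcal A$ belongs to $\mathcal R$. On $\mathcal A$ we have $H/2\le\widehat H\le2H$.

Take $\lambda_0=2C_1$, and first suppose $r(S)\le c_0$. Put
\[
b_S=C_1\{H(S)/\sqrt n+r(S)\}+Z_n/\sqrt n.
\]
For $B\in\mathcal A$ we have $H(S\cup B)=H(S)+H(B)$ and $r(S\cup B)\le r(S)$. Hence \eqref{del} gives
\[
|\widehat\beta(S\cup B)-T|\le b_S+\pen(B)\qquad\text{for all }B\in\mathcal A.
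\]
Choosing $A=S$ in \eqref{minmax} gives $\widehat\beta_j\le T_j+b_S+\pen(S)$. Choosing $B=S$ for each $A$ gives $\widehat\beta_j\ge T_j-b_S-\pen(S)$. This proves \eqref{oracle}, after multiplying the constants and $Z_n$ by $\sqrt d$.

Finally, choosing $A=\varnothing$ or $B=\varnothing$ shows that $|\widehat\beta_j|\le M+1$ always. Since $T$ is also bounded, \eqref{oracle} holds when $r(S)>c_0$ after enlarging $C$.
\end{proof}

\subsection{Proof of Proposition 1}

\begin{proof}
For the weight $\Gamma_*$ built from $(w_*,q_*)$, substitution gives $h=h_*$. Both $h_*$ and $x-\bar X$ are $\nu$-orthogonal to every function of $t$. Hence $J=I_*$ and $\phi_{\Gamma_*}=\phi_*$, and \eqref{var} gives $\E\xi_{h_*}^{\otimes2}=I_*$.

\emph{The function $\phi_*$ is a gradient.}
Take a path $P_\theta$ in the model that is differentiable in quadratic mean, with score $\dot l$. Keep $D$ and $\Gamma_*$ fixed at their values for $\theta=0$. Both nuisance functions move by $O(\theta)$ in $L_2$. By Lemma 1 under $P_\theta$, the mean of $\psi^0_{\beta(P_\theta)}$ is $O(\theta^2)$. The kernel is bounded, so we may differentiate this relation at zero. The projections in Lemma 2 give $\E(\xi_{h_*}\dot l)=I_*\dot\beta$, as required.

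\emph{The function $\phi_*$ lies in the tangent space.}
For small $\theta\in\mathbb R^d$, put
\begin{gather*}
a=w_*\{e^{\theta^\top(x-\widetilde x)}-1\},\qquad D^+=p_0+(\Delta-p_0)/\pi_0,\\
\mathcal E(t,x)=\exp\Bigl\{-\int_0^ta(s,x)e^{\beta_0^\top x}d\Lambda_0(s)\Bigr\},\qquad
L_\theta=\{1+a(U,X)D^+\}\,\mathcal E(U,X).
\end{gather*}
We have $\E(D^+\mid V)=p_0$, $\E(\Delta D^+\mid V)=\E(D^2\mid V)$ and $\E(D^+\mid O)=D$. By \eqref{cox},
\[
\E\{Y(t)D^+(a\mathcal E)(U,X)\mid X\}=\E[Y(t)\{\mathcal E(t,X)-\mathcal E(U,X)\}\mid X].
\]
Thus $\E\{L_\theta Y(t)\mid X\}=\mathcal E(t,X)\E\{Y(t)\mid X\}$. Taking $t=0$ shows that $L_\theta$ is a density. Furthermore,
\[
\E\{L_\theta\Delta f(U,X)\}=\nu\{(1+a\rho)\mathcal Ef\}
=\E\Bigl[L_\theta\int_0^Uf(t,X)e^{(\beta_0+\theta)^\top X}e^{-\theta^\top\widetilde x(t)}d\Lambda_0(t)\Bigr].
\]
The tilted law is therefore a Cox law with coefficient $\beta_0+\theta$. Its validation mechanism is unchanged, because $L_\theta$ does not involve $R$. Its observed likelihood ratio is $(1+aD)\mathcal E$, whose score at zero is $\xi_{h_*}$. Hence $\phi_*$ is the canonical gradient.

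By \eqref{var}, the cross-covariance of $I_0^{-1}\xi_{x-\bar X}$ and $\phi_*$ is
\[
I_0^{-1}\nu\{(x-\bar X)(x-\widetilde x)^\top\}I_*^{-1}=I_*^{-1}.
\]
The difference of their covariances is thus the covariance of their difference, which is \eqref{gap}.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Theorem 1 gives $\widehat\beta-\beta_0=\Pn\phi_\Gamma+o_p(n^{-1/2})$. The function $\phi_\Gamma$ is bounded by $C$. For unit $b$, Lemma 2 gives
\[
c\le b^\top Jb\le C\bigl[\nu\{\rho(b^\top h)^2\}\bigr]^{1/2}.
\]
Hence the covariance of $\phi_\Gamma$ is bounded below, and the Lindeberg theorem applies given the pilot.

By \eqref{unif}, $\widehat J-J=o_p(1)$. Replacing $\widehat\beta$ by $\beta_0$ and $\widetilde D_i$ by $D_i$ changes the $\widehat g_i$ by $o_p(1)$ in empirical $L_2$ norm. Given $O_i$, the resulting average has mean $D_ih(U_i,X_i)$ and variance $O(n^{-1})$. By \eqref{var}, $\widehat\Sigma-\E\phi_\Gamma^{\otimes2}=o_p(1)$. This proves the first assertion.

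Now fix the law. For $j=1,2$, summing over the grid cells $G$ gives
\[
\sum_G\bigl|\mathbb P_{n_0}(\widetilde D^j1_G)-\E(D^j1_G)\bigr|
\le C\,\mathbb P_{n_0}|\widetilde D-D|+O_p(N/\sqrt{n_0})=o_p(1).
\]
By martingale convergence, the step function with values $\mathbb P_{n_0}(\widetilde D^j1_G)/\Pr(G)$ therefore converges in $L_1$, in probability, to $\E(D^j\mid U,X)$. Both limits are positive $\nu$-almost everywhere. Taking the truncated ratio gives $\nu|w-w_*|=o_p(1)$.

By \eqref{cons} applied to the pilot, $\check\beta\to_p\beta_0$. Summing over the covariate cells $G'$,
\begin{align*}
|q(t)-q_*(t)|\le{}&C|\check\beta-\beta_0|
+\sum_{G'}\bigl|(\mathbb P_{n_0}-\E)\{Y(t)e^{\beta_0^\top X}1_{G'}(X)\}\bigr|\\
&+\E\{Y(t)e^{\beta_0^\top X}|w-w_*|(t,X)\}.
\end{align*}
The sum has expectation $O(N/\sqrt{n_0})$ uniformly in $t$. The last term integrates against $d\Lambda_0$ to $\nu|w-w_*|$. Hence $\nu|q-q_*|=o_p(1)$.

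The $(t,x_1)$ and $(t,x_2)$ marginals of $\Pi$ are bounded by $C\nu$, so $\Pi|\Gamma-\Gamma_*|=o_p(1)$. It follows that $\nu|h-h_*|^2=o_p(1)$ and $J\to_pI_*$. By \eqref{var}, $\E|\phi_\Gamma-\phi_*|^2=o_p(1)$ given the pilot. Conditional Chebyshev yields the stated expansion, and $\widehat\Sigma\to_pI_*^{-1}$. Asymptotic linearity with the canonical gradient implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23). The pilot costs nothing to first order, since $n_0=o(n)$.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
Every law below has the same distribution of $V$ as $P_0$ and satisfies $R\perp\Delta\mid V$. It is thus specified by its bridge and validation probability. Constants $C$ do not depend on $c_1\le1$. Note that $p_0=0$ on $\{U=\tau\}$.

\emph{Step 1: the shifted law.}
Let $P_1$ have bridge $p_0e^{\delta X^{(1)}}$ and validation probability $\pi_0$. It satisfies \eqref{cox} with the first coefficient increased by $\delta$, and it has $r(\varnothing)=0$. Put
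\[
b=1-(1-u)^k\asymp ku,\qquad g=p_0(e^{\delta X^{(1)}}-1)/b.
\]
Then $|g|\le\eta:=Cc_1\{\log(e/u)/(nu)\}^{1/2}\to0$. For $f(U,X)\in[0,1]$, let $P[f]$ be the observed-data law with bridge $p_0+gf$ and validation probability $\pi_0$. Thus $P[b]$ is the observed-data law of $P_1$. The other laws $P[f]$ serve only for comparison and need not be Cox laws.

\emph{Step 2: random strips.}
The points $y=(t,x^{(1)})$ lie in a centered disc of some radius $L$. Draw $\theta$ uniformly from the unit circle and, independently, $s$ uniformly from $[-2L,2L]$. Set
\[
T=\{y:|\theta^\top y-s|<2Lu\}.
\]
For $u\le1/2$, each point of the disc belongs to $T$ with probability exactly $u$. Two points can both belong to $T$ only if $|\theta^\top(y-y')|<4Lu$. Therefore
\begin{equation}\label{cov}
\bigl|\operatorname{Cov}\{1_T(y),1_T(y')\}\bigr|\le Cu\min\{1,u/|y-y'|\}.
\end{equation}
Draw independent strips $T_1,\ldots,T_k$, and let $F=\{t<\tau\}\cap\bigcup_jT_j$. Within the disc, each strip is contained in a rational strip of at most twice its width. By (B2), $F$ is covered on the support of the data by $k$ pieces of mass at most $Cu$.

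\emph{Step 3: the prior.}
Divide $[0,1]$ into $n^3$ equal intervals. On each, let $\sigma$ equal an independent random sign on the left half and the opposite sign on the right half. Let $P_{F,\sigma}$ have
\[
p=p_0+\sigma(\zeta)\sqrt\eta\,1_F,\qquad
\pi=\pi_0\{1+\sigma(\zeta)\,g\,\eta^{-1/2}1_F\}.
\]
These are valid probabilities for large $n$, by (B1). By (B3), $\E(p\mid U,X)=\E(p_0\mid U,X)$. Hence $(U,X,\Delta)$ has the same law as under $P_0$, and the coefficient is $\beta_0$. The fits are exact off $F$ and have error at most $\sqrt\eta$ on $F$. Together with the slack at $P_0$, this proves items 1--3.

Averaging over one sign gives $\E_\sigma\pi=\pi_0$ and $\E_\sigma(\pi p)=\pi_0(p_0+g1_F)$. These are the observed-data probabilities under $P[1_F]$. The signs $\sigma(\zeta_i)$ are independent whenever the $\zeta_i$ lie in distinct intervals, an event of probability $1-O(1/n)$. For the observed samples it follows that
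\begin{equation}\label{sign}
\bigl\|\E_\sigma P_{F,\sigma}^n-P[1_F]^n\bigr\|_{TV}=O(1/n)\qquad\text{uniformly in }F.
\end{equation}

\emph{Step 4: averaging out the strips.}
For $0\le j\le k$, put
\[
f_j=1-(1-u)^{k-j}\prod_{i\le j}(1-1_{T_i}).
\]
Then $f_0=b$, and $P[f_k]=P[1_F]$ because $g=0$ at $\tau$. Also $f_j-f_{j-1}=a_j(1_{T_j}-u)$, where $a_j\in[0,1]$ depends only on the earlier strips.

Condition on those strips, and let $T,T'$ be independent copies of $T_j$. Write $\bar p=p_0+gf_{j-1}$. Multiplying the two likelihood ratios and integrating gives
\[
\chi^2\bigl(\E_{T_j}P[f_j]^n,\ P[f_{j-1}]^n\bigr)=\E_{T,T'}(1+G/n)^n-1,
\]
where $1+G/n\ge0$ and
\[
G=n\,\E_V\Bigl[1\{U<\tau\}\frac{\pi_0g^2a_j^2}{\bar p(1-\bar p)}(1_T-u)(1_{T'}-u)\Bigr].
\]
The fraction is at most $C\eta^2$, and $\E_{T,T'}G=0$. By (B2),
\[
|G|\le Cn\eta^2u\le Cc_1^2\log(e/u).
\]
Expanding $G^2$ as a double integral, and using the independence of $T$ and $T'$, (B2) and \eqref{cov}, we get
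\[
\E G^2\le Cn^2\eta^4u^2\iint\min\Bigl\{1,\frac{u^2}{|y-y'|^2}\Bigr\}dy\,dy'
\le Cn^2\eta^4u^4\log(e/u)\le Cu^2\log^3(e/u).
\]
The integrals are over the disc. Now $(1+G/n)^n\le e^G\le1+G+G^2e^{|G|}$. The chi-square divergence is therefore at most $Cu^{2-Cc_1^2}\log^3(e/u)$, uniformly in the earlier strips.

Total variation is at most the square root of this divergence. Averaging over the earlier strips and summing over $j$ gives
\[
\bigl\|\E_FP[1_F]^n-P[b]^n\bigr\|_{TV}\le Ck\,u^{1-Cc_1^2}\log^{3/2}(e/u).
\]
Since $k\le u^{-\gamma'/\gamma}$, this tends to zero for small $c_1$. With \eqref{sign}, it proves item 4. Including the $n_0$ pilot records changes only constants.

For the last assertion, take $F=\{t<\tau\}$, $b=1$, $\delta=c_1r_n$ and $\eta=C\delta$ in Steps 1 and 3; the case $r_n=0$ is trivial. Then $P[1_F]=P[b]$, so \eqref{sign} suffices. Moreover, $r(\varnothing)\le\sup|g|\le r_n$ for small $c_1$.
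\end{proof}

\subsection{Proof of Corollary 2}

\begin{proof}
Corollary 1 gives the upper rate along every sequence in $\mathcal M_n$. Theorem 2, with its standard error truncated at a large constant, gives sufficiency in part 2.

For the lower bounds we may pass to subsequences. If $H_n$ is bounded away from zero, apply Theorem 3 with $u=n^{-1+\chi}$ and $k=\lfloor H_n/\omega(Cu)\rfloor$, where $C\ge1$ is the constant in item 3. Then $k\le n^{1-3\chi/2}$ and $k\omega(u)\asymp H_n$. The exceptional regions have content at most $H_n$ and mass $O(n^{-\chi/2})\le\alpha/2$. We obtain asymptotically indistinguishable hypotheses in $\mathcal M_n$ with separation $cH_n/\sqrt n$.

The last assertion of Theorem 3 gives separation $cr_n$. Finally, $P_0$ and the law $P_1$ with $\delta=c/\sqrt n$ have $n$-sample chi-square divergence at most $e^{Cc^2}-1$. In each case, an estimator accurate to less than half the separation would yield a test between the hypotheses. Its error therefore reaches half the separation with probability bounded away from zero under some law in $\mathcal M_n$. Taking the largest separation proves part 1.

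Suppose now that $H_n+\sqrt n\,r_n$ does not tend to zero. Along a subsequence, Theorem 3 applies with $\sqrt n\,\delta\ge c$. If Wald inference were possible, $\Pr(T_n\le\beta_{0,1})$ would tend to $1/2$ uniformly over the laws in the prior, and hence under the mixture. Under $P_1$, boundedness of $\widehat\sigma$ makes its upper limit at most $\Phi(-c/C)<1/2$, where $\Phi$ is the standard normal distribution function. This contradicts item 4 of Theorem 3.
\end{proof}

\section*{References}
\small
\begin{description}
\item Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
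\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
\item Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.
\item Gijbels, I., Lin, D. and Ying, Z. (2007). Non- and semi-parametric analysis of failure time data with missing failure indicators. arXiv:0708.1058.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.
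\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111.
\item Liu, C. and Wang, Q. (2010). Semiparametric estimation for regression coefficients in the Cox model with failure indicators missing at random. \emph{Statist. Sinica} 20.
\item Lu, K. and Tsiatis, A. A. (2005). Comparison between two partial likelihood approaches for the competing risks model with missing cause of failure. \emph{Lifetime Data Anal.} 11.
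\item Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Sasieni, P. (1993). Some new estimators for Cox regression. \emph{Ann. Statist.} 21.
\item Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Innovations in Theoretical Computer Science}.
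\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
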